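# Prescribing the power curve of permutation tests for HSIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation tests based on the Hilbert–Schmidt Independence Criterion (HSIC) are consistent: under a fixed alternative the $p$-value tends to 0 and the power tends to 1. We show that the route to these limits can be largely prescribed. Fix Gaussian kernels, a level and an accuracy, and consider sample sizes above a constant. For two real variables, any sequence of distributions on $[0,1]$ that changes slowly in $\log n$ and tends to the point mass at 0 is approximately the sequence of $p$-value distributions of a single Gaussian mixture. When all permutations are enumerated, the power can be prescribed far more finely. For real variables it can approximate any curve on $[N,AN]$, with $A$ fixed, whose steps are at most $c/\sqrt N$. If one variable may have high dimension, it can approximate any sequence $g_n\to1$ with $\sum|g_{n+1}-g_n|/\sqrt n\le c$. Here $c$ is a small constant. We also prove a lower bound, valid for all kernels, for the test with a fixed number of random permutations. That test can follow every continuous curve on ranges of at least five large sample sizes if and only if the ratio of the end points diverges.

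## 1 Introduction

The HSIC test of independence was introduced in [8] and extended to $d$ variables in [13]. Its critical value is usually found by permuting the data. Rindt, Sejdinovic and Steinsaltz [15] proved that the resulting $p$-value tends to zero in probability under every fixed alternative. They deduced consistency both for the test that enumerates all permutations and for the test that samples $B\ge1/\alpha-1$ of them.

One would like to know more than the limit. A sample size calculation presumes that power, once high, stays high. Advice on choosing $B$ depends on how the $p$-value is distributed near the level $\alpha$. Section 7.2 of [15] notes the difficulty of finding distributions for which the $p$-value concentrates near $\alpha$, and uses nonrandom datasets in their place.

The main contribution of this work is to show that consistency cannot be strengthened in these directions. We use Gaussian kernels and i.i.d. samples from finite Gaussian mixtures. All targets are met up to a fixed error, for sample sizes above a constant that does not depend on the target.

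In Section 5 we prescribe the whole sequence of $p$-value distributions for two real variables, subject to consistency and to slow variation in $\log n$. Section 6 concerns the test enumerating all permutations. For two real variables and fixed $A$, we prescribe its power on $[N,AN]$ at a resolution of order $\sqrt N$ observations. With one variable of high dimension, the resolution is a single observation, subject to a bound on a weighted total variation. For example, the power can exceed 0.99 at even sample sizes and be below 0.01 at odd ones, throughout an arbitrarily long finite stretch. On finite ranges this extends to the median heuristic and to distance covariance, if both variables may have high dimension.

The test with fixed $B$ behaves differently. In Section 7 we show that, whatever the kernels, its power cannot come arbitrarily close to alternating between 0 and 1 at five equally spaced sample sizes of comparable magnitude. This identifies the ranges on which it can follow every curve.

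## 2 Background

### 2.1 HSIC

**Setting 1.** Let $X\in\mathbb R$ and $Y\in\mathbb R^q$ have joint distribution $P$. Both spaces carry the kernel $k(u,v)=\exp(-\|u-v\|^2)$, with feature map $\phi(u)=k(u,\cdot)$. Let $D_n=(X_i,Y_i)_{i=1}^n$ be an i.i.d. sample, and fix $\alpha\in(0,1)$.

We work in Setting 1 unless we say otherwise. Other fixed bandwidths reduce to it by rescaling. HSIC is $\|C\|^2$, where
$$C=\mathbb E[\phi(X)\otimes\phi(Y)]-\mathbb E\phi(X)\otimes\mathbb E\phi(Y).$$
For a permutation $\psi$, write $\psi D_n=(X_i,Y_{\psi(i)})_{i=1}^n$. Its empirical HSIC is
$$T(\psi D_n)=\Big\|\frac1n\sum_{i=1}^n\phi(X_i)\otimes\big(\phi(Y_{\psi(i)})-\bar\phi\big)\Big\|^2,\qquad \bar\phi=\frac1n\sum_{i=1}^n\phi(Y_i).\tag{1}$$
Appending constant variables does not change the $d$-variable statistic of [13], so our examples also give examples for dHSIC.

A *mixture alternative* is a finite mixture of nondegenerate Gaussian distributions under which $X$ and $Y$ are dependent.

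### 2.2 Two permutation tests

Ties are treated conservatively. With $\psi$ uniform and independent of the data, let
$$p_n=\mathbb P\big(T(\psi D_n)\ge T(D_n)\mid D_n\big).$$
The test enumerating all permutations has power $\beta_n=\mathbb P(p_n\le\alpha)$. The test sampling $B$ permutations has power
$$\beta_n^B=\mathbb E\,h_B(p_n),\qquad h_B(p)=\mathbb P\big(1+\mathrm{Binom}(B,p)\le\alpha(B+1)\big).$$
We always assume $B\ge1/\alpha-1$. Then $h_B$ is a decreasing polynomial on $[0,1]$ and
$$(1-p)^B\le h_B(p)\le1-p^B.\tag{2}$$

We need a standard quantitative form of consistency. The features are unit vectors, so $\mathbb E\big|\sqrt{T(D_n)}-\|C\|\big|\le3/\sqrt n$. The average of $T(\psi D_n)$ over $\psi$ is the product of the two empirical feature variances divided by $n-1$, and so is at most $1/(n-1)$. Comparing both statistics with $\|C\|^2/4$ by Markov's inequality gives
$$\mathbb Ep_n\le\frac{6}{\sqrt n\,\|C\|}+\frac4{(n-1)\|C\|^2}.\tag{3}$$

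## 3 Relevant work on the shape of power curves

Uniform power guarantees for HSIC permutation tests are proved in [1, 9, 10]. They apply once the dependence is large enough relative to the sample size. Loss of power with growing dimension is studied in [14].

Power need not increase with the sample size: the saw-toothed curves of exact tests for discrete data are a familiar example [4, 6]. Cha, Lee, Schrab and Kim [2] show that it need not increase with $B$ either. For a fixed dataset with $p$-value near $\alpha$, the sampled and enumerated tests are known to disagree about half of the time [7, 15]. In learning theory, [11] gives risks that are not monotone in the sample size, and [3] designs the rises and falls of a regression risk as the dimension grows. We are not aware of earlier results that prescribe the power curve or the $p$-value distributions of the HSIC test.

Two of our tools are classical. Section 4 uses the domination of a sum by its largest term when the summands live on widely separated scales [5]. Section 7 uses the observation of Minsky and Papert [12] that a polynomial of low degree cannot have the sign pattern of parity.

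## 4 Reducing the $p$-value to a rank

**Definition 1.** (Design) A design is a finitely supported random pair $(R,Y)\in\{0,\dots,J\}\times\mathbb R^q$. We call $R$ the *priority*. In an i.i.d. sample of size $n$, the *score* of observation $i$ is
$$s_i=\sum_{j\ne i}k(Y_i,Y_j).$$
If the highest priority occurs at a unique index $I$, put
$$\rho_n^-=\frac1n\#\{i:s_i<s_I\},\qquad\rho_n^+=\frac1n\#\{i:s_i\le s_I\}.$$
Otherwise put $\rho_n^-=0$ and $\rho_n^+=1$.

The next lemma makes the $p$-value follow this rank up to a chosen sample size, and controls it from then on.

**Lemma 1.** (Realising a design) Take a design, $\zeta\in(0,1/4)$ and $M_0\ge1/\zeta$, and put $M=M_0/\zeta^2$. There is a mixture alternative, with a coupling of its sample to that of the design, such that for each $n\ge2$ the following holds with probability at least $1-3\zeta$:

(a) if $n\le M_0$, then $\rho_n^-\le p_n\le\rho_n^+$;

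(b) if $M_0<n\le M$, then $p_n\le\max(\rho_n^+,\zeta)$;

(c) if $n>M$, then $p_n\le\zeta$.

*Proof.* Put $\omega=\zeta/M_0$. By (3) there is $M'\ge M$ such that $\mathbb P(p_n>\zeta)\le\zeta$ whenever $n>M'$ and $\|C\|\ge\omega/4$.

Let $\xi>0$ be the least kernel value between support points of $Y$. Choose $y_\infty$ whose kernel value with each of them is less than $\xi/M'^2$. Independently with probability $\omega$, replace each draw from the design by the *terminal* value $(J+1,y_\infty)$. Set $X=\eta^{J+1-R}$. As $\eta\to0$,
$$C\to\omega(1-\omega)\,(\phi(1)-\phi(0))\otimes(\phi(y_\infty)-\mathbb E\phi(Y)),$$
where the expectation refers to the original design. The limit has norm greater than $\omega/2$.

Fix a possible sample of size $n\le M'$. Let $E_0$ be the set of indices of highest priority and $x$ their value of $X$. The second factors in (1) sum to zero, so we may subtract $\phi(0)$ from the first factors. Since $\|\phi(u)-\phi(0)\|^2\sim2u^2$ as $u\to0$,
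$$\frac{n^2T(\psi D_n)}{\|\phi(x)-\phi(0)\|^2}\longrightarrow Q(\psi(E_0))\qquad(\eta\to0),$$
where $Q(E)=\|\sum_{i\in E}(\phi(Y_i)-\bar\phi)\|^2$. Expanding the norm gives
$$Q(E)=\Big(1-\frac{2|E|}n\Big)\sum_{i,j\in E}k(Y_i,Y_j)-\frac{2|E|}n\sum_{i\in E,\,j\notin E}k(Y_i,Y_j)+|E|^2\|\bar\phi\|^2.\tag{4}$$

There are finitely many samples and permutations with $n\le M'$. We can therefore fix $\eta$ so that $\|C\|>\omega/2$ and every strict inequality between $Q(\psi(E_0))$ and $Q(E_0)$ also holds between $T(\psi D_n)$ and $T(D_n)$. Now add independent Gaussian noise to $(X,Y)$. Take its variance so small that $\|C\|\ge\omega/4$ and that, with probability at least $1-\zeta$, all these inequalities survive. This defines the alternative and settles the case $n>M'$.

Suppose that the inequalities survive. If there is no terminal observation, then $\rho_n^-\le p_n\le\rho_n^+$, because $Q(\{i\})$ is a strictly decreasing function of $s_i$.

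Suppose instead that the number of terminal observations is positive and less than $n/2$. Among sets of its size, $E_0$ maximises the first sum in (4), and its second sum is less than $\xi$. Every other set of that size separates two nonterminal observations, so its second sum is at least $\xi$. Thus $E_0$ is the unique maximiser of $Q$, and $p_n\le1/\binom n{|E_0|}\le1/n$.

The probability of at least $n/2$ terminal observations is at most $2\omega\le\zeta$. For $n\le M_0$, the probability of at least one is at most $\zeta$. For $n>M$, the probability of none is at most $e^{-1/\zeta}\le\zeta$. As $1/n\le\zeta$ for $n>M_0$, the three claims follow. ∎

## 5 Prescribing the distribution of the $p$-value

Let $W_1$ be the Wasserstein distance between distributions on $[0,1]$. Theorem 5 of [15] says that the law $\mathcal L(p_n)$ tends to $\delta_0$. Among slowly varying sequences, we now prove an approximate converse.

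**Theorem 1.** (Slowly varying $p$-value distributions) For every $\varepsilon\in(0,1)$ there are $c>0$ and $N$ with the following property. Let $(\mu_n)_{n\ge N}$ be distributions on $[0,1]$ with $\mu_n\to\delta_0$ and $W_1(\mu_n,\mu_{n+1})\le c/n$. Then there is a mixture alternative on $\mathbb R\times\mathbb R$ such that
$$W_1(\mathcal L(p_n),\mu_n)\le\varepsilon\qquad\text{for all }n\ge N.$$

*Proof.* Put
$$\zeta=\frac{\varepsilon}{15},\qquad L=\lceil1/\zeta\rceil,\qquad v=\frac1{2L(L+1)},\qquad c=\frac{\zeta}{1+\log(2/\zeta)}.$$
We take $N\ge1/(\zeta v)$ large, depending only on $\zeta$. Choose $M_0\ge N$ such that $\mu_n$ has mean at most $\zeta$ for $n\ge M_0$, and put $M=M_0/\zeta^2$.

Divide $[0,1]$ into consecutive intervals of lengths $4vl$, for $l=1,\dots,L$. Choose real numbers $y_1,\dots,y_L$ with pairwise kernel values below $1/M$. Let $V$ be uniform on $(0,1)$. Given $V$, draw $U$ from $\mu_{\max(N,\lceil1/V\rceil)}$ if $V\le v$, and uniformly otherwise. Set $Y=y_l$ when $U$ is in the $l$th interval. Set $R=\lceil J(1-V)\rceil$, where $J\ge M^2/\zeta$.

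Fix $N\le n\le M$. Except with probability $\zeta$ the priorities are distinct, and then the highest belongs to the index $I$ minimising $V_i$.

Let $n_l$ count the observations at $y_l$. We have $|\mathbb P(Y=y_l)-4vl|\le v$. For large $N$, Chebyshev's inequality therefore gives $|n_l/n-4vl|<2v$ for all $l$, except with probability $\zeta$. In that case $n_1<\dots<n_L$. The common score at $y_l$ lies in $[n_l-1,n_l)$, so when $Y_I=y_l$,
$$n\rho_n^-=n_1+\dots+n_{l-1},\qquad n\rho_n^+=n_1+\dots+n_l.$$
Hence $|\rho_n^\pm-U_I|\le3/L\le3\zeta$, except with probability $2\zeta$.

Next, $V_I\in[\zeta/n,1/(\zeta n)]$ except with probability $2\zeta$. On this event, the conditional law of $U_I$ given $V_1,\dots,V_n$ is some $\mu_m$ with $\zeta n\le m\le2n/\zeta$. By the choice of $c$, $W_1(\mu_m,\mu_n)\le\zeta$. It follows that $W_1(\mathcal L(U_I),\mu_n)\le3\zeta$.

Apply Lemma 1. For $n\le M_0$ we obtain $\mathbb E|p_n-U_I|\le8\zeta$, which suffices. For $n>M_0$, parts (b) and (c) give $\mathbb Ep_n\le13\zeta$. This also suffices, since $\mu_n$ then has mean at most $\zeta$. ∎

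A target given on a finite range can always be extended. We keep it constant to the left and mix it slowly with $\delta_0$ to the right, using $\sum1/n=\infty$. In particular, for large $n$ the $p$-value can concentrate near any point of $[0,1]$. This supplies the distributions sought in Section 7.2 of [15].

The choice $\mu_n=g_n\delta_0+(1-g_n)\delta_1$ prescribes the power of both tests:
$$|\beta_n-g_n|\le\frac{\varepsilon}{\min(\alpha,1-\alpha)},\qquad|\beta_n^B-g_n|\le\varepsilon\|h_B'\|_\infty.\tag{5}$$

## 6 Prescribing the power when all permutations are enumerated

To move $\beta_n$ we need not move the $p$-value far. We will hold it within $O(n^{-1/2})$ of $\alpha$ and control the side on which it falls.

### 6.1 Two real variables

In the next design, isolated points acquire neighbours as $n$ grows, which lowers the rank of $s_I$. Meanwhile $s_I$ grows linearly and overtakes points that have only a distant neighbour, which raises the rank. We choose the distances so that these effects cancel, apart from the desired signal.

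**Theorem 2.** (Resolution $\sqrt N$) For every $\alpha,\varepsilon\in(0,1)$ and integer $A\ge2$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $g_N,\dots,g_{AN}\in[0,1]$ satisfy $|g_{n+1}-g_n|\le c/\sqrt N$. Then there is a mixture alternative on $\mathbb R\times\mathbb R$ such that
$$|\beta_n-g_n|\le\varepsilon\qquad\text{for }N\le n\le AN.$$

*Proof.* Put $\zeta=\varepsilon/8$. We choose constants $\theta,\Lambda,h,L,K$ in this order, independently of $N$ and of the target. Set
$$c=\frac1{2K(A+1)},\qquad\delta=\frac K{\sqrt N},\qquad t=\frac nN.$$

*Step 1: the design.* The support of $Y$ consists of groups of sites on the line. Kernel values between different groups are at most $\eta^2$, where $\eta$ will be small. There are three kinds of group.

- There are $H=\lfloor hN\rfloor$ *cells*. From left to right, a cell has an anchor, a hub and a leaf, of masses $\Lambda/N$, $\theta/N$ and $\theta^2/N$. In cell $j$, the anchor–hub kernel value is $\sqrt\eta$ and the hub–leaf value is $\eta\tau_j$. As the kernel is Gaussian, the anchor–leaf value is at most $\eta^{3/2}\tau_j$.
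- There are $L$ *clocks*. Clock $l$ has a heavy site of mass $\gamma/L$ and a probe site of mass $1/(N\sqrt L)$. Their kernel value is $\eta(1+\delta l/L)L/(\gamma N)$.
- *Dust* of total mass $m_0$ is spread evenly over a large number of single sites.

Probes have independent uniform priorities in $\{1,\dots,J\}$. All other observations have priority 0.

As $\eta\to0$, the ratio $s_i/\eta$ has a limit $\sigma_i\in[0,\infty]$. It is infinite if observation $i$ shares its site, or if it is an anchor or hub and the other of these two sites is occupied. Apart from these cases:

- $\sigma_i=0$ for dust and anchors;
- $\sigma_i=r\tau_j$ for a leaf or hub of cell $j$, where $r$ counts the observations at the other of these two sites;
- $\sigma_i=(1+\delta l/L)LN_l/(\gamma N)$ for a probe of clock $l$, where $N_l$ counts the observations at its heavy site.

We choose $\eta$ last, so small that $\sigma_i<\sigma_{i'}$ implies $s_i<s_{i'}$ in every sample of size at most $AN$.

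Let $G_n(x)$ be the fraction of observations that are dust, or lie in a cell and have $\sigma_i\le x$. A cell contains at most three observations with finite $\sigma_i$. Changing one observation thus changes $nG_n(x)$ by at most 7, and the Efron–Stein inequality gives $\operatorname{Var}G_n(x)\le25/n$.

Let $F_H$ be the empirical distribution function of the $\tau_j$, with the convention $F_H(x/0)=1$. For $x>0$,
$$\mathbb EG_n(x)=m_0+\frac HN\sum_{r\ge0}q_r(t)F_H(x/r),\tag{6}$$
where the contributions of leaf, hub and anchor are, in that order,
$$\begin{aligned}q_r(t)={}&\theta^2\binom{tN-1}r\Big(\frac\theta N\Big)^r\Big(1-\frac{\theta+\theta^2}N\Big)^{tN-1-r}\\&+\theta\binom{tN-1}r\Big(\frac{\theta^2}N\Big)^r\Big(1-\frac{\Lambda+\theta+\theta^2}N\Big)^{tN-1-r}+1\{r=0\}\,\Lambda\Big(1-\frac{\Lambda+\theta}N\Big)^{tN-1}.\end{aligned}$$

*Step 2: choosing the $\tau_j$.* For $r\le r_0=4(A+1)$, regard $q_r$ as a smooth function on $[1/2,A+1]$. As $N\to\infty$ and then $\Lambda\to\infty$, it converges in $C^1$ to $\theta^2e^{-(\theta+\theta^2)t}(\theta t)^r/r!$. Define
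$$u(t)=\frac{q_0(1/2)-q_0(t)}{q_1(t)},\qquad v_r(t)=\frac{q_r(t)}{q_1(t)}\quad(2\le r\le r_0).$$
Taking $\theta$ small, then $\Lambda$ large, then $N$ large, we can make $u-(1-\frac1{2t})$ and all the $v_r$ smaller in $C^1$ than any given $\xi\in(0,1)$.

Let $g$ interpolate the values $g(n/N)=g_n$ linearly and be constant on either side of $[1,A]$. Put $x(t)=t(1+\delta g(t))$. When $\delta\le1/2$, the choice of $c$ gives $1/2\le x'\le2$ almost everywhere on $[1/2,A+1]$. Define $F=0$ on $[0,x(1/2)]$ and
$$F(x(t))=u(t)-\sum_{r=2}^{r_0}v_r(t)F(x(t)/r),\qquad\tfrac12\le t\le A+1.\tag{7}$$
The right side involves only arguments at most $x(t)/2$, and $u(1/2)=0$. So (7) defines a Lipschitz function by induction over doubling intervals.

Let $\Gamma$ be its Lipschitz constant. Then $|F|\le2(A+1)\Gamma$, and differentiating (7) gives
$$|F'(x(t))x'(t)-u'(t)|\le r_0(2A+3)\xi\Gamma.$$
For $\xi$ small in terms of $A$, this first yields $\Gamma\le12$. It then shows that $F'(x(t))x'(t)$ is within $1/(8(A+1)^2)$ of $1/(2t^2)$. Consequently
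$$F'\ge\frac1{6(A+1)^2}\ \text{ a.e. on }[x(1/2),x(A+1)],\qquad F(x(A+1))<1.$$
Complete $F$ to a distribution function by an atom at $2A+3$. Choose the $\tau_j$ as quantiles, so that $\|F_H-F\|_\infty\le1/H$.

Take $h$ with $h(\Lambda+2)\le\min(\alpha,1-\alpha)/2$, and put $m_0=\alpha-(H/N)q_0(1/2)>0$. Let $\gamma$ be the remaining mass, which is at least $(1-\alpha)/3$ for large $N$.

We have $F(x(t)/r)=0$ for $r>r_0$. Thus (6) and (7) give $\mathbb EG_n(x(t))=\alpha+O(1/N)$. Put $x_\pm=x(t)\pm\zeta\delta/2$. Every term in (6) is nondecreasing in $x$, so the term $r=1$ gives
$$\pm\big(\mathbb EG_n(x_\pm)-\alpha\big)\ge\frac{c_1\zeta K}{\sqrt N}-O(1/N)\qquad(1\le t\le A),\tag{8}$$
where $c_1>0$ depends only on $A$ and $\alpha$.

*Step 3: the power.* Choose $L\ge1/\zeta$ with $e^{-\sqrt L}+A/\sqrt L\le\zeta$. The number $S$ of probes is binomial with mean $t\sqrt L$. Take $J$ and the number of dust sites large. Then, except with probability $2\zeta$, no dust site is repeated, and a unique probe $I$ has highest priority and is alone at its site. Given this event, its clock $l$ is uniform by symmetry. Put $U=l/L$.

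By (8) and Chebyshev's inequality, we can choose $K$ and then $N_0$ so that, except with further probability $\zeta$, every heavy site is occupied at least twice and
$$|\sigma_I-t(1+\delta U)|<\frac{\zeta\delta}2,\qquad G_n(x_-)+\frac Sn\le\alpha<G_n(x_+).$$
If $U\le g_n-\zeta$, then $\sigma_I<x_-$, so $\rho_n^+\le G_n(x_-)+S/n\le\alpha$. If $U\ge g_n+\zeta$, then $\sigma_I>x_+$, so $\rho_n^-\ge G_n(x_+)>\alpha$. Lemma 1(a) with $M_0=AN$ now gives $|\beta_n-g_n|\le8\zeta$. ∎

### 6.2 One observation at a time

The clocks above measure $n$ with an error of order $\sqrt n$. In higher dimension we can make a score depend on $n$ exactly. We use the fact that any squared distances sufficiently close to 1 between $q+1$ points can be realised in $\mathbb R^q$. Indeed, the Gram matrix of the edges at a vertex of a regular simplex is positive definite, and remains so under small perturbations.

**Theorem 3.** (Resolution one) For every $\alpha,\varepsilon\in(0,1)$ there are $c>0$ and $N$ with the following property. Let $(g_n)_{n\ge N}$ be a sequence in $[0,1]$ with
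$$g_n\to1,\qquad\sum_{n\ge N}\frac{|g_{n+1}-g_n|}{\sqrt n}\le c.$$
Then there are a dimension $q$ and a mixture alternative on $\mathbb R\times\mathbb R^q$ such that $|\beta_n-g_n|\le\varepsilon$ for all $n\ge N$.

The condition allows the target to alternate between 0 and 1 for about $c\sqrt{n_0}$ consecutive sample sizes, starting from any large $n_0$.

*Proof.* Put $\zeta=\min(\alpha,\varepsilon/6)$. Let $\bar g_n$ be $g_n$ truncated to $[\zeta,1-\zeta]$, with $\bar g_n=\bar g_N$ for $n<N$. With $\Phi$ the standard normal distribution function, set
$$z_n=-\sqrt{\alpha(1-\alpha)}\,\Phi^{-1}(\bar g_n).$$
For a constant $Z=Z(\zeta)$ we have $|z_n|\le Z$ and $|z_{n+1}-z_n|\le Z|\bar g_{n+1}-\bar g_n|$. We will choose $\theta$ small, then $c$ small and $N\ge1/\zeta$ large, all depending only on $\alpha$ and $\zeta$. Take $M_0\ge N$ with $g_n\ge1-\zeta$ for $n\ge M_0$, and put $M=M_0/\zeta^2$.

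*Step 1: available scores.* Consider a finite set of types, with a real function $\kappa$ and a symmetric interaction $b$. Split each type into so many equally likely copies that a repeated copy among $M$ draws has probability at most $\zeta/3$. By the simplex fact, for small $\eta>0$ we can place the copies so that distinct copies, of types $y$ and $y'$, have kernel value
$$e^{-1}+\eta\big(\kappa(y)+\kappa(y')+b(y,y')\big).$$
In a sample without repeats, the scores are then ordered like the numbers
$$\sigma_i=(n-2)\kappa(y_i)+\sum_{i'\ne i}b(y_i,y_{i'}),$$
where $y_i$ is the type of observation $i$.

*Step 2: the design.* Let $j$ range over the integers from $\lfloor\log_2(N-2)\rfloor$ to $\lfloor\log_2M\rfloor$. Define a step function $f_j$ by
$$f_j(x)=\frac{2^jz_{m+2}}{\theta m^{3/2}}\quad\text{if }m<x+2^{-1/2}\le m+1\text{ for an integer }m\in[2^j,2^{j+1}),$$
and $f_j=0$ elsewhere, including at $\infty$. These functions have disjoint supports and jump only at irrational points. They satisfy $|f_j|\le Z2^{-j/2}/\theta$. Summing their variations, including the jumps at both ends, gives
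$$\sum_j\mathrm{TV}(f_j)\le\frac Z\theta\Big(2c+\frac{21}{\sqrt N}\Big)\le\frac{\min(\alpha,1-\alpha)}2\tag{9}$$
for suitable $c$ and $N$.

Let $H=\lceil\theta^{-3}\rceil$. For each $j$ there are *hubs* $(j,1),\dots,(j,H)$, each of mass $\lambda_j=\theta2^{-j}$. Their total mass is at most $8H\theta/N$. Conditionally on not being a hub, an observation has one of the following types.

- For every hub $(j,h)$ and every jump of $f_j$, of signed size $w$ at a point $\tau$, there is a *leaf* of probability $|w|/H$. It has $\kappa=-\operatorname{sign}w$ and interaction $\tau\operatorname{sign}w$ with that hub.
- A *low* type has $\kappa=-1$ and probability $\alpha-\sum_{w<0}|w|$, where the sum is over the jumps of all the $f_j$.
- The remaining probability, at least $(1-\alpha)/2$ by (9), goes to *probes*. A probe has a uniform priority $R\in\{1,\dots,J\}$ and $\kappa=-\eta'R$, with $\eta'>0$.

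All other interactions and priorities are zero. Each hub is split into two types: one of relative mass $\alpha$ with $\kappa=-\Lambda$, and one with $\kappa=\Lambda$. We take $\Lambda$ greater than twice the largest $\tau$, so that for a hub $\sigma_i$ has the sign of $\kappa$.

Fix $N\le n\le M$, write $m=n-2$, and let $N_{jh}$ count the observations at hub $(j,h)$. A leaf has
$$\sigma_i=(\tau N_{jh}-m)\operatorname{sign}w\ne0.$$
We can therefore choose $\eta'$ so small that, for all such $n$, every probe has smaller $|\sigma_i|$ than every other kind of observation.

Let $S_n$ count the observations other than probes with $\sigma_i<0$. For large $N$ and $J$, except with probability $\zeta$, no copy is repeated and a unique probe has highest priority. That probe has the lowest score among the probes, so
$$n\rho_n^-=S_n,\qquad n\rho_n^+=S_n+1.\tag{10}$$

Condition on which observations belong to which hubs. Then $S_n$ is a sum of independent Bernoulli variables. A hub observation has success probability $\alpha$. Since $f_j(x)=\sum w\,1\{x>\tau\}$, summed over its jumps, every other observation has success probability $\alpha+e_n$, where
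$$e_n=\frac1H\sum_{j,h}f_j(m/N_{jh}).$$

*Step 3: only hubs observed once matter.* For each $r\ge2$, at most one $j$ has $f_j(m/r)\ne0$, and it satisfies $2^{-j}<2r/m$. For this $j$,
$$\mathbb P(N_{jh}=r)\le\frac{(n\lambda_j)^r}{r!}\le(4e\theta)^r,\qquad|f_j|\le\frac Z\theta\sqrt{\frac{2r}m}.$$
The terms of $e_n$ with $N_{jh}\ge2$ thus have total expected absolute value $O(Z\theta/\sqrt n)$. The terms with $N_{jh}=0$ vanish.

The terms with $N_{jh}=1$ involve only the $j$ with $2^j\le m<2^{j+1}$, for which $\theta\le n\lambda_j\le4\theta$. The sum $\sum_hN_{jh}$ is binomial with mean $Hn\lambda_j\ge\theta^{-2}$. It exceeds $\#\{h:N_{jh}=1\}$ by an amount of mean at most $H(n\lambda_j)^2$. Therefore
$$\mathbb E\left|\frac{\#\{h:N_{jh}=1\}}{Hn\lambda_j}-1\right|\le5\theta.$$
Since $n\lambda_jf_j(m)=z_nn/m^{3/2}$, we conclude that
$$\mathbb E|\sqrt n\,e_n-z_n|=O(Z\theta+Z/N).$$

*Step 4: the power.* Take $N$ large in terms of $\theta$. Except with probability $O(\sqrt\theta)$, both $|\sqrt n\,e_n-z_n|$ and the fraction of hub observations are at most $\sqrt\theta$. Here and below the constants depend only on $\alpha$ and $\zeta$. On this event $S_n$ has conditional mean $\alpha n+\sqrt n\,(z_n+O(\sqrt\theta))$ and conditional variance $n\alpha(1-\alpha)+O(\sqrt n)$. By the Berry–Esseen theorem,
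$$\mathbb P(S_n+i\le\alpha n)=\bar g_n+O(\sqrt\theta+N^{-1/2}),\qquad i=0,1.$$
Choose $\theta$ and $N$ to make this error at most $\zeta$. By (10), $|\mathbb P(\rho_n^\pm\le\alpha)-\bar g_n|\le2\zeta$ for $N\le n\le M$.

Lemma 1(a) gives $|\beta_n-g_n|\le6\zeta$ for $N\le n\le M_0$. Since $\zeta\le\alpha$, parts (b) and (c) give $\beta_n\ge1-6\zeta$ for $n>M_0$, where $g_n\ge1-\zeta$. ∎

### 6.3 The median heuristic and distance covariance

Choosing the bandwidth by the median heuristic does not remove these examples. Let $f$ be continuous on $[0,\infty)$ and continuously differentiable near 1, with $f'(1)\ne0$. Let $K_X$ have entries $f(\|X_i-X_j\|^2/\hat\sigma_X^2)$, where $\hat\sigma_X$ is the median pairwise distance, and define $K_Y$ likewise. With $\Pi$ the centring matrix, consider the statistic
$$T=n^{-2}\operatorname{tr}(\Pi K_X\Pi K_Y).$$
The choice $f(x)=e^{-x}$ gives Gaussian HSIC with the median heuristic. The choice $f(x)=-\sqrt x$ gives the distance covariance test.

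**Theorem 4.** (Data-dependent bandwidths) For this statistic, the conclusions of Theorems 1 and 3 hold on any finite range $N\le n\le M^*$ given in advance, with a mixture alternative on $\mathbb R^q\times\mathbb R^q$ for some $q$.

*Proof.* In both proofs we may take $M_0\ge M^*$, so it suffices to prove Lemma 1(a) for this statistic. Split the support points of the design into so many copies that a repeat among $M_0$ draws has probability at most $\zeta$. Give each copy the weight $u=\xi^{J-R}$. By the simplex fact, we can assign each copy a pair $(\tilde X,\tilde Y)$ so that distinct copies satisfy
$$\|\tilde X-\tilde X'\|^2=1+\eta(u+u'),\qquad\|\tilde Y-\tilde Y'\|^2=1-\eta k(Y,Y').$$
In a sample without repeats, both medians are $1+O(\eta)$. Let $K_0$ be the matrix $(k(Y_i,Y_j))$ with its diagonal set to zero. Taylor expansion gives, for some scalars $a$ and $a'$,
$$\Pi K_{\tilde X}\Pi=a\Pi-2\eta f'(1)\,\Pi\operatorname{diag}(u_i)\Pi+o(\eta),\qquad\Pi K_{\tilde Y}\Pi=a'\Pi-\eta f'(1)\,\Pi K_0\Pi+o(\eta).$$
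The terms of the trace that involve $a$ or $a'$ do not depend on the permutation. The $i$th diagonal entry of $\Pi K_0\Pi$ is a constant minus $2s_i/n$. Hence
$$T(\psi D_n)-T(D_n)=\frac{4\eta^2f'(1)^2}{n^3}\sum_iu_i(s_i-s_{\psi(i)})+o(\eta^2).$$
Take $\xi$ small and then $\eta$ small. Whenever $I$ is unique and $s_I\ne s_{\psi(I)}$, this difference has the sign of $s_I-s_{\psi(I)}$. Adding small Gaussian noise as in Lemma 1 completes the proof. The two variables remain dependent, since without the noise each determines the other. ∎

## 7 What changes with a fixed number of permutations?

By (2), the power $\beta_n^B$ can approach 1 or 0 only if $p_n$ approaches 0 or 1 respectively. We now bound the speed of such large movements.

**Theorem 5.** (No rapid alternation) Consider HSIC with any two fixed measurable positive semidefinite kernels, on any spaces and under any distribution. Let $n\ge4$ and $r\ge1$ be integers, and let $(a_0,\dots,a_4)$ be $(0,1,0,1,0)$ or $(1,0,1,0,1)$. Then
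$$\max_{0\le m\le4}|\mathbb Ep_{n+mr}-a_m|\ge\frac{n-3}{16(n+2r)},\qquad\max_{0\le m\le4}|\beta^B_{n+mr}-a_m|\ge\Big(\frac{n-3}{16(n+2r)}\Big)^B.$$

*Proof.* Take a sample of size $n$ and four further independent samples of size $r$, which we call blocks. Independently, let $\psi_0$ be a uniform permutation of $\{1,\dots,n\}$, conditioned on the cycle through 1 having length at least 4. Let $i_1,\dots,i_4$ be the first four elements of that cycle.

For $z\in\{0,1\}^4$, let $D_z$ consist of the first sample and the blocks $j$ with $z_j=1$. Its size is $n_z=n+|z|r$. Form $\psi_z$ by inserting each included block $j$, as a path, between $i_j$ and $\psi_0(i_j)$.

For i.i.d. data, the joint law of $T(D)$ and $T(\psi D)$ depends only on the cycle type of $\psi$. In a uniform permutation the cycle through 1 has uniform length, and the remaining elements are permuted uniformly. So the cycle type of $\psi_z$ is distributed as that of a uniform permutation of $n_z$ elements, conditioned on the cycle through 1 having length at least $4+|z|r$. This condition has probability $(n-3)/n_z$. Writing $\Delta(z)=n_z^3\big(T(D_z)-T(\psi_zD_z)\big)$, we obtain
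$$\mathbb P\big(1\{\Delta(z)\le0\}\ne a_{|z|}\big)\le\frac{n_z}{n-3}\,|\mathbb Ep_{n_z}-a_{|z|}|.\tag{11}$$

Let $S$ and $S'$ be the sums of the tensor features over $D_z$ and $\psi_zD_z$. Let $F_X$ and $F_Y$ be the sums of the marginal features over $D_z$. By (1),
$$\Delta(z)=n_z\big(\|S\|^2-\|S'\|^2\big)-2\langle S-S',F_X\otimes F_Y\rangle.$$
Each of $n_z,S,S',F_X,F_Y$ is affine in $z$. For $S'$ this holds because the four insertions replace four different edges of $\psi_0$. Thus $\Delta$ has degree at most three, and
$$\sum_{z\in\{0,1\}^4}(-1)^{|z|}\Delta(z)=0.$$
So $\Delta$ cannot be positive on one parity class and nonpositive on the other. At least one of the sixteen events in (11) must therefore occur. Summing (11), with $\sum_zn_z=16(n+2r)$, proves the first inequality.

By (2) and Jensen's inequality, $1-\beta_n^B\ge(\mathbb Ep_n)^B$ and $\beta_n^B\ge(1-\mathbb Ep_n)^B$. The second inequality follows by applying the first to the pattern $1-a_m$. ∎

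We can now compare the two tests. Let $a_\nu\to\infty$ and $b_\nu\ge a_\nu+4$ be integers. Say that a test *follows every curve* on the ranges $[a_\nu,b_\nu]$ if, for each continuous $g:[0,1]\to[0,1]$, there are alternatives $P_\nu$ under which its power at sample size $n$ is
$$g\Big(\frac{\log(n/a_\nu)}{\log(b_\nu/a_\nu)}\Big)+o(1),\qquad\text{uniformly for }a_\nu\le n\le b_\nu.$$

**Theorem 6.** (Ranges on which every curve occurs)

(i) For fixed $B$, the sampled test follows every curve if and only if $b_\nu/a_\nu\to\infty$. This holds both for $q=1$ and when $q$ may depend on $\nu$.

(ii) The enumerated test follows every curve with $q=1$ whenever $(b_\nu-a_\nu)/\sqrt{a_\nu}\to\infty$. If $q$ may depend on $\nu$, it always follows every curve.

*Proof.* We drop the index $\nu$. For the positive claims we may assume that $g$ is Lipschitz, and we may pass to subsequences. The target then has steps $O(1/(n\log(b/a)))$.

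If $b/a\to\infty$, apply Theorem 1 and (5), for either test. If $b/a$ is bounded, the steps are $O(1/(b-a))$, so Theorem 2 gives the first claim of (ii). For the second claim, extend the target by a constant to the left and by 1 to the right. The sum in Theorem 3 is then $O(a^{-1/2})$.

It remains to prove necessity in (i). Suppose that $b/a$ is bounded along a subsequence, and put $r=\lfloor(b-a)/4\rfloor\ge(b-a)/7$. The arguments of $g$ at the sample sizes $a,a+r,\dots,a+4r$ are at least $a/(7b)$ apart. Along a further subsequence they converge to five distinct points. By Theorem 5, a continuous $g$ taking the values $0,1,0,1,0$ at these points cannot be followed. ∎

Finally, the worst disagreement between the two tests on a fixed dataset is also approached under i.i.d. sampling.

**Theorem 7.** (Largest difference in power) For fixed $B$, with suprema over alternatives on $\mathbb R\times\mathbb R$,
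$$\lim_{n\to\infty}\sup_P(\beta_n-\beta_n^B)=1-h_B(\alpha),\qquad\lim_{n\to\infty}\sup_P(\beta_n^B-\beta_n)=h_B(\alpha).$$
Both limits tend to $1/2$ as $B\to\infty$.

*Proof.* As $h_B$ decreases, $1\{p\le\alpha\}-h_B(p)$ lies between $-h_B(\alpha)$ and $1-h_B(\alpha)$. By Theorem 1, for large $n$ we can concentrate $p_n$ just above or just below $\alpha$, so both bounds are approached. The central limit theorem gives $h_B(\alpha)\to1/2$. ∎

## 8 Conclusion

The consistency theorem of [15] cannot be supplemented by approximate monotonicity in the sample size or approximate unbiasedness, uniformly over alternatives. This is so even for Gaussian kernels and Gaussian mixtures in the plane. No fixed number of permutations reproduces the power of the enumerated test uniformly. The two tests also differ in how fast their power can oscillate, and for fixed $B$ Theorem 6 gives the exact condition under which every curve occurs.

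Our alternatives are deliberately artificial. They involve widely separated scales, those of Section 6 depend on $\alpha$, and the dimensions in Theorems 3 and 4 are very large. We do not know whether the step condition of Theorem 2 or the variation condition of Theorem 3 can be weakened.

## References

[1] M. Albert, B. Laurent, A. Marrel and A. Meynaoui. Adaptive test of independence based on HSIC measures. *Annals of Statistics* 50, 2022.

[2] S. Cha, S. Lee, A. Schrab and I. Kim. More permutations do not always increase power: non-monotonicity in Monte Carlo permutation tests. arXiv:2605.03886, 2026.

[3] L. Chen, Y. Min, M. Belkin and A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS*, 2021.

[4] M. R. Chernick and C. Y. Liu. The saw-toothed behavior of power versus sample size and software solutions. *The American Statistician* 56, 2002.

[5] D. A. Darling. The influence of the maximum term in the addition of independent random variables. *Transactions of the American Mathematical Society* 73, 1952.

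[6] H. Finner and K. Strassburger. Increasing sample sizes do not necessarily increase the power of UMPU-tests for 2×2-tables. *Metrika* 54, 2001.

[7] A. Gandy. Sequential implementation of Monte Carlo tests with uniformly bounded resampling risk. *Journal of the American Statistical Association* 104, 2009.

[8] A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf and A. Smola. A kernel statistical test of independence. *NIPS*, 2007.

[9] I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. *Annals of Statistics* 50, 2022.

[10] I. Kim and A. Schrab. Differentially private permutation tests. arXiv:2310.19043, 2023.

[11] M. Loog, T. Viering and A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.

[12] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[13] N. Pfister, P. Bühlmann, B. Schölkopf and J. Peters. Kernel-based tests for joint independence. *Journal of the Royal Statistical Society, Series B* 80, 2018.

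[14] S. J. Reddi, A. Ramdas, B. Póczos, A. Singh and L. Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. arXiv:1406.2083, 2014.

[15] D. Rindt, D. Sejdinovic and D. Steinsaltz. Consistency of permutation tests for HSIC and dHSIC. arXiv:2005.06573, 2020.
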